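# Cross-section Averages as Instruments: Oracle Inference and a Sharp Rank Condition for Common Correlated Effects Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regressors contain factors that cross-section averages fail to reveal, the regularized common correlated effects estimator of Juodis (2022) is in general only $\sqrt N$-consistent, and its limit need not be normal. For the same model we give a closed-form estimator that is $\sqrt{NT}$-consistent, free of asymptotic bias, and asymptotically equivalent to least squares on the unobserved idiosyncratic components. Clustered standard errors are valid, the regressors may be weakly exogenous, and the number of factors is not needed. The rank condition can be very weak. If $\gamma$ is the order of the smallest singular value of the mean loadings and $N=O(T)$, oracle inference is possible if and only if $N\sqrt T\gamma^2\to\infty$. In square panels the boundary is $N^{-3/4}$, well below the level $N^{-1/2}$ at which the averages cease to estimate the factors.

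**Keywords:** common correlated effects, rank condition, weak factors, uniform inference.

## 1. Introduction

The common correlated effects (CCE) estimator of Pesaran (2006) controls for unobserved factors by adding cross-section averages to a panel regression. Its pooled version has an incidental parameter bias (Westerlund and Urbain, 2015) and is affected by surplus averages (Karabıyık et al., 2017). Juodis (2022) regularizes the averages by keeping their leading principal components. He also lets the regressors load on further factors $F_\perp$ that the averages do not reveal. His Theorem 1 gives an expansion of the form

$$\sqrt{NT}(\hat\beta_{rCCEP}-\beta)=\widehat W^{-1}\Big(b_0+\sqrt{N/T}\,b_1+\sqrt{T/N}\,b_{2,r}+\sqrt T\,\xi_r\Big)+o_P(1).\tag{1}$$

Here $\widehat W$ has a positive definite limit, $b_0$ is a centred score, $b_1$ is a weak exogeneity bias, and $b_{2,r}$ is a bias that can stay random in the limit. The term $\xi_r$ generally lowers the rate to $\sqrt N$. The theorem requires $N/T\to c\in(0,\infty)$, mean loadings of fixed full rank, and the correct number of factors.

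The supplement to that paper documents two further difficulties. The limit can be non-normal, which obstructs uniformly valid inference (Section S.1.3). With a small mean loading, a nominal 5% test rejects in up to 38% of replications (Section S.3.2).

We improve on (1) in two ways.

1. Theorem 1 gives an estimator whose expansion has no counterpart of $b_1$, $b_{2,r}$ or $\xi_r$. The loadings may be correlated in any way and may drift with the sample size. There is no upper bound on $T/N$.
2. Theorem 2 finds, for $N=O(T)$, the weakest rank condition under which any procedure can achieve this. The boundary is $\gamma\asymp N^{-1/2}T^{-1/4}$. Just above it, the averages can be asymptotically uncorrelated with the factors.

We use somewhat different regularity conditions on the errors, as explained in Note 1.

**Related literature.** De Vos and Stauskas (2024) and Stauskas and De Vos (2024) develop bootstrap inference for CCE, with the averages serving as consistent factor proxies. Consistency of such proxies requires $\gamma\gg N^{-1/2}$, which is also the range studied by Fan and Liao (2022).

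Estimators based on principal components need either strong factors (Bai, 2009; Cui et al., 2022) or factors strong enough to be estimated (Beyhum and Gautier, 2020; Chen and Freeman, 2026). Without any strength condition, Zhu (2019) obtains the $\sqrt{NT}$ rate under iid Gaussian errors, and Armstrong et al. (2022) widen confidence intervals to cover a worst-case bias. Neither obtains the oracle limit. Our result covers factors that neither averages nor principal components estimate consistently. To our knowledge, both this and the threshold are new.

Several ingredients are borrowed. Anatolyev and Mikusheva (2022), in estimating risk premia, split time into four parts and use loadings estimated on one part to instrument those estimated on another. Kaddoura (2026) instruments the average of one group of units by that of another when $N$ is fixed. Freeman and Weidner (2023) split a panel in both dimensions. Our first step is a spectral shrinkage in the spirit of Ćevid et al. (2020). The lower bound uses contiguity of weakly spiked covariance models, as in Onatski et al. (2013).

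Section 2 states the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. The Model

For $i=1,\dots,N$ we observe

$$
\begin{aligned}
y_i&=X_i\beta+F\lambda_i+\varepsilon_i,\\
X_i&=F\Lambda_i+F_\perp\Lambda_{i,\perp}+V_i,\\
Z_i&=FC_i+F_\perp C_{i,\perp}+U_i.
\end{aligned}\tag{2}
$$

Here $y_i$ is $[T\times1]$, $X_i$ is $[T\times K]$ and $Z_i$ is $[T\times K_z]$. The matrix $Z_i$ holds the variables to be averaged and may include $y_i$ and $X_i$. The factors $F$ and $F_\perp$ have $R$ and $R_\perp$ columns. We write $F_e=(F,F_\perp)$, with rows $f_{t,e}'$, and $R_e=R+R_\perp$.

These dimensions are fixed. The law of the data may otherwise change with $(N,T)$, and we call such a sequence of laws an *array*.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\sigma_R(\cdot)$ for the $R$th largest singular value.

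## 3. The Instrumented CCE Estimator

### 3.1. Definition

Choose a ridge parameter $\kappa\ge1$ and an integer gap $g\geq 1$, and put $\tau=\kappa\sqrt N$. Divide the units into two *halves* of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Form four *blocks* of $m=\lfloor(T-3g)/4\rfloor$ consecutive periods, starting at $t=1$ and omitting $g$ periods between adjacent blocks. A half and a block form a *cell*.

Steps 1–3 are carried out for each of the eight cells. Let $I$ be the cell's half and $n=|I|$. Label the cell's block $0$ and the other blocks $1,2,3$ in cyclic order. Let $D_{j,k}$ be the $[n\times m]$ data matrix of variable $j$ for the units in $I$ and block $k$. Here $j=0$ is the outcome and $j=1,\dots,K$ are the regressors.

**Step 1 (Shrinkage).** Let $P$ project $\mathbb R^m$ orthogonally on the span of the block-3 outcome and regressor series of the units in $I^c$. Set

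$$\Pi=T^{-1}I_m+N^{-1}P,\qquad M=\Big(I_n+\kappa^{-1}\sum_{j=0}^KD_{j,3}\Pi D_{j,3}'\Big)^{-1}.$$

**Step 2 (Instrumenting).** Let $\bar Z$ be the average of $Z_i$ over $I^c$. Put $\hat F=\bar Z(\bar Z'\bar Z)^{-1/2}$, and let $\hat F_k$ hold its rows in block $k$. Set

$$\hat A_k=M(D_{0,k}\hat F_k,\dots,D_{K,k}\hat F_k)\quad(k=1,2),\qquad H=I_n-\hat A_1(\hat A_2'\hat A_1+\tau I)^{-1}\hat A_2'.$$

**Step 3 (Transformation).** For $(i,t)$ in the cell, let $\dot x_{i,t}$ collect the $(i,t)$ entries of $MD_{j,0}$, $j\geq1$. Let $(\ddot y_{i,t},\ddot x_{i,t}')$ collect those of $HMD_{j,0}$, $j\ge0$.

**Step 4 (Pooling).** With sums running over all cells, put

$$\hat\Sigma=\frac1{NT}\sum_{i,t}\dot x_{i,t}\ddot x_{i,t}',\qquad \hat\beta=\hat\Sigma^{-1}\frac1{NT}\sum_{i,t}\dot x_{i,t}\ddot y_{i,t},$$

$$\hat s_i=\sum_t\dot x_{i,t}(\ddot y_{i,t}-\ddot x_{i,t}'\hat\beta),\qquad \hat\Omega=\frac1{NT}\sum_i\hat s_i\hat s_i',\qquad \hat{\mathcal V}=\hat\Sigma^{-1}\hat\Omega(\hat\Sigma^{-1})'.$$

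The proofs show that all inverses exist with probability approaching one (w.p.a.1). A nonsingular transformation of the columns of $Z_i$ only rotates $\hat F$, so it leaves $H$ and $\hat\beta$ unchanged.

### 3.2. Intuition

This subsection is heuristic. Take one factor and $N\asymp T$, and ignore powers of $\kappa$. Step 1 shrinks every common component to norm at most $\sqrt N$. This is not enough: two such components can have an inner product of order $\sqrt{NT}$, which is a first-order bias.

Let $\rho$ be the correlation between the average and the factor. For a component of norm $\sqrt N$, each $\hat A_k$ measures the loadings with a signal of length $\rho\sqrt N$ and noise of length $\sqrt N$. Neither measurement is consistent. However, the two noise terms are nearly independent, so $\hat A_2'\hat A_1$ has signal $\rho^2N$ and noise only $\sqrt N$.

The instrumental variable regression in Step 2 therefore removes the component once $\rho^2\sqrt N\to\infty$. If a component is too small for that regression, the ridge term switches the correction off, and the component is then also too small to matter.

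## 4. Theoretical Results

### 4.1. Assumptions

Let $\mathcal C$ be a sigma-field with respect to which all factors and loadings are measurable, and write $\mathrm E_{\mathcal C}$ for the conditional expectation. Put $e_{i,t}=(\varepsilon_{i,t},v_{i,t}',u_{i,t}')'$ and

$$\Sigma_v=\frac1{NT}\sum_i\mathrm E_{\mathcal C}[V_i'V_i],\qquad \Omega=\frac1{NT}\sum_i\mathrm E_{\mathcal C}[V_i'\varepsilon_i\varepsilon_i'V_i].$$

The positive constants $\bar c,\delta,a$ do not depend on $(N,T)$, and $\|\beta\|\le\bar c$ throughout.

**Assumption 4.1 (Errors).** *Conditionally on $\mathcal C$:*

*(a) The sequences $\{e_{i,t}\}_t$ are independent over $i$.*

*(b) $\mathrm E_{\mathcal C}[e_{i,t}]=0$ and $\mathrm E_{\mathcal C}\|e_{i,t}\|^{4+\delta}\le\bar c$.*

*(c) Each sequence is absolutely regular with coefficients at most $\bar ch^{-a}$ at lag $h$, where $a>1+4/\delta$.*

*(d) $\mathrm E_{\mathcal C}[v_{i,t}\varepsilon_{i,t}]=0$.*

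*(e) W.p.a.1, the eigenvalues of $\Sigma_v$, of $\Omega$, and of $(NT)^{-1}\sum_{i\in I}\mathrm E_{\mathcal C}[U_i'U_i]$ for each half $I$, are at least $1/\bar c$.*

Part (d) restricts only the contemporaneous correlation. Feedback, serial correlation and heteroscedasticity in both dimensions are allowed.

**Assumption 4.2 (Factors).** *For a fixed positive definite $\Sigma_e=\operatorname{diag}(\Sigma_F,\Sigma_\perp)$ and every nonrandom sequence of intervals $J\subseteq\{1,\dots,T\}$, we have $\sum_{t\in J}(f_{t,e}f_{t,e}'-\Sigma_e)=O_P(\sqrt T)$.*

**Assumption 4.3 (Relevance).** *For each half, let $\bar C$ and $\bar C_\perp$ be the averages of $C_i$ and $C_{i,\perp}$ over that half, and let $\Psi=\bar C'\bar C+\bar C_\perp'\bar C_\perp+N^{-1}I$. For a nonrandom sequence $\rho\in(0,1]$,*

$$1/\sigma_R(\bar C\Psi^{-1}\bar C')=O_P(\rho^{-2}).$$

The leading case is that, for a nonrandom sequence $\gamma>0$ and each half,

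$$\bar C_\perp=O_P(N^{-1/2}),\qquad 1/\sigma_R(\bar C)=O_P(1/\gamma).\tag{3}$$

Then $\Psi\preceq\bar C'\bar C+\nu I$ with $\nu=O_P(N^{-1})$, so $1/\sigma_R(\bar C\Psi^{-1}\bar C')\le1+\nu/\sigma_R(\bar C)^2$. Hence (3) implies Assumption 4.3 with

$$\rho^2=\min\{1,N\gamma^2\}.\tag{4}$$

Next, let $\Gamma_i=\begin{pmatrix}\lambda_i&\Lambda_i\\0&\Lambda_{i,\perp}\end{pmatrix}$. We call the halves *balanced* if, for some $b_N=O_P(1)$, w.p.a.1

$$\sum_{i\in I}\Gamma_i\Gamma_i'\preceq b_N\sum_{i\in I^c}\Gamma_i\Gamma_i'\quad\text{for both halves } I.$$

This holds for iid loadings from a fixed law with finite second moments, by the law of large numbers on the range of $\mathrm E[\Gamma_i\Gamma_i']$. It is preserved when all $\Gamma_i$ are premultiplied by a matrix depending on $(N,T)$, so it does not restrict factor strength. Put

$$d=N+\sqrt{NT}\ \text{ if the halves are balanced},\qquad d=N+T\ \text{ otherwise}.$$

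The distinction is immaterial when $T=O(N)$.

**Assumption 4.4 (Asymptotics).** *$N,T,\kappa\to\infty$, $\kappa\le\sqrt N$, $g/T\to0$, $Ng^{-a}\to0$, and*

$$r\equiv\frac{\kappa^2d}{\rho^2\sqrt N\,T}\to0.$$

### 4.2. Oracle Inference

**Theorem 1.** *Under Assumptions 4.1–4.4,*

$$\sqrt{NT}(\hat\beta-\beta)=\Sigma_v^{-1}\frac1{\sqrt{NT}}\sum_{i=1}^NV_i'\varepsilon_i+o_P(1).\tag{5}$$

*Moreover, $\hat\Sigma-\Sigma_v=o_P(1)$, $\hat\Omega-\Omega=o_P(1)$, and*

$$\hat{\mathcal V}^{-1/2}\sqrt{NT}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_K).\tag{6}$$

Expansion (5) is that of the *oracle*, which regresses $V_i\beta+\varepsilon_i$ on $V_i$. The theorem holds along every array. Coverage of the usual intervals therefore converges uniformly over any family of laws on which the assumptions hold uniformly.

**Corollary 1.** *Let Assumptions 4.1–4.2 hold, and let $N,T\to\infty$ with $N=O(T^\phi)$ for some $\phi<\min\{2,a\}$. Take $\kappa=\log N$ and $g=\lfloor T/\log T\rfloor$. Suppose the loadings are iid over $i$ from a fixed law with finite second moments and $\mathrm E[C_{i,\perp}]=0$. Then (5) and (6) hold if either*

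*(a) $\operatorname{rk}\mathrm E[C_i]=R$; or*

*(b) $K_z\ge R$ and $\operatorname{Var}(\operatorname{vec}C_i)$ is nonsingular, whatever the rank of $\mathrm E[C_i]$.*

Part (a) is the loading structure behind (1). It includes $N/T\to c$ because $a>1$. Part (b) allows the rank condition to fail completely, a case in which CCE can be inconsistent (Westerlund and Urbain, 2013).

### 4.3. The Sharp Rank Condition

Let $\mathcal P(\gamma)$ be the class of arrays with balanced halves that satisfy Assumptions 4.1–4.2 and (3).

**Theorem 2.** *Let $N,T\to\infty$ with $N=O(T)$.*

*(a) Suppose $N\sqrt T\gamma^2\to\infty$. Then there are $\kappa$ and $g$, depending only on $(N,T,\gamma)$, such that (5) and (6) hold for every array in $\mathcal P(\gamma)$.*

*(b) Suppose $\liminf N\sqrt T\gamma^2<\infty$. Consider the arrays in $\mathcal P(\gamma)$ with $K=R=1$, $R_\perp=0$, $Z_i=X_i$, and $f_t,v_{i,t},\varepsilon_{i,t}$ independent standard normal. No estimator $\tilde\beta$ satisfies $\sqrt{NT}(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$ on all of them.*

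*More strongly, fix $\alpha\in(0,1)$ and let $z$ be the standard normal $1-\alpha$ quantile. No test has both of the following properties:*

- *asymptotic level $\alpha$ on all such arrays with $\beta=0$;*
- *asymptotic power at least the oracle's, $\Pr(\mathcal N(1,1)>z)$, on all such arrays with $\beta=(NT)^{-1/2}$.*

### 4.4. Randomly Weighted Averages

Weighted averages are a known way to enlarge the set of proxies (Karabıyık et al., 2019; Fan and Liao, 2022). Theorem 1 needs so little relevance that purely random weights can suffice.

**Corollary 2.** *Let $Z_i=(y_i,X_i)W_i$, where the $[(K+1)\times K_z]$ matrices $W_i$ have iid uniform entries on $[-1,1]$, drawn independently of everything else, and $K_z\ge R$. Let Assumptions 4.1–4.2 hold with the weights included in $\mathcal C$. Let $N\asymp T\to\infty$, and choose $\kappa,g$ as in Corollary 1. Suppose that $N^{-1}\sum_i\|\Lambda_{i,\perp}\|^2=O_P(1)$ and that, for some $\psi>1/2$ and each half,*

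$$1\Big/\sigma_R\Big(\sum_{i\in I}(\lambda_i\lambda_i'+\Lambda_i\Lambda_i')\Big)=O_P(N^{-\psi}).$$

*Then (5) and (6) hold.*

No condition on mean loadings appears here. It is enough that each direction of $F$ has strength exponent above $1/2$ in the outcome or in the regressors.

## 5. Further Discussions

*Note 1* (**Regularity conditions**). Assumption 4.1 imposes absolute regularity and conditional moments bounded uniformly over units. Juodis (2022) works instead with summable autocovariances and random scale matrices. Our conditions are stronger in these two respects. On the other hand, they require neither stationary errors nor distinct eigenvalues. We do not treat the fixed-$T$ and mean-group results of that paper.

*Note 2* (**Efficiency**). The estimator uses only the variation in $V_i$. In the special designs where $\xi_r$ in (1) is negligible, the regularized CCE estimator also uses $F_\perp\Lambda_{i,\perp}$ and can have a smaller variance.

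*Note 3* (**Scope of the threshold**). Theorem 2(b) rules out the oracle distribution and the oracle's power. It does not rule out the $\sqrt{NT}$ rate. When $N/T\to\infty$, Theorem 1 asks for $\rho^2T/\sqrt N\to\infty$, and we do not claim that this is sharp.

*Note 4* (**Tuning**). Knowledge of $\gamma$ matters only very near the boundary. With $N=O(T)$, the choices in Corollary 1 work whenever $N\sqrt T\gamma^2/(\log N)^2\to\infty$. All results are asymptotic, and we have not studied the finite-sample cost of the sample splits.

## 6. Proofs

### 6.1. Notes

The letter $c$ denotes a positive constant that may change from line to line. Conditional moment bounds are turned into $O_P$ bounds by the conditional Markov inequality. Assumptions 4.1–4.4 are in force in Sections 6.1–6.3.

Lemmas 2–5 concern one fixed cell. The coefficient of absolute regularity is the total variation distance between a joint law and the product of its marginals. Apply this at the three gaps and sum over units. Given $\mathcal C$, the law of the errors of $I$ on the four blocks is then within $3\bar cNg^{-a}\to0$ of the law under which the blocks are independent with unchanged marginals. Under both laws these errors are conditionally independent of those of $I^c$.

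Statements of the form $O_P$ or $o_P$ about the cell transfer between the two laws. **We therefore prove Lemmas 2–5 with the four blocks of errors of $I$ independent given $\mathcal C$.**

Let $\Phi_k$ be $T^{-1/2}$ times the rows of $F_e$ in block $k$, so that $\Phi_k'\Phi_k\xrightarrow{p}\Sigma_e/4$. By (2),

$$D_{j,k}=L_j\Phi_k'+E_{j,k},$$

where the $[n\times R_e]$ matrix $L_j$ is $\sqrt T$ times the loadings of variable $j$, and $E_{j,k}$ holds its idiosyncratic errors. Define

$$L_\lambda=L_0-\sum_{j\ge1}\beta_jL_j,\qquad \mathcal E=E_{0,0}-\sum_{j\ge1}\beta_jE_{j,0}.$$

The rows of $L_\lambda$ are $\sqrt T(\lambda_i',0')$, and the entries of $\mathcal E$ are the $\varepsilon_{i,t}$ in the cell.

### 6.2. Auxiliary Lemmas

A *component* is a linear combination of the entries of $e_{i,t}$ with bounded coefficients. An *error matrix* holds one component for a set of units (rows) over an interval of periods (columns).

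**Lemma 1.** *Let $E,E_1,E_2$ be error matrices, with $E_1,E_2$ on the same units and periods. Let $Q,Q_1,Q_2$ be $\mathcal C$-measurable.*

*(i) $\mathrm E_{\mathcal C}\langle Q,E\rangle^2\le c\|Q\|^2$ and $\mathrm E_{\mathcal C}\|Q_1EQ_2\|^2\le c\|Q_1\|^2\|Q_2\|^2$. This also holds for a stack of boundedly many error matrices.*

*(ii) There is $p>2$ such that, for any product $w_t$ of two components of $e_{i,t}$ and any interval $J$, $\mathrm E_{\mathcal C}|\sum_{t\in J}(w_t-\mathrm E_{\mathcal C}w_t)|^p\le c|J|^{p/2}$.*

*(iii) $\operatorname{Var}_{\mathcal C}\langle E_1,QE_2\rangle\le cT\|Q\|^2$.*

By further conditioning, these bounds also apply when the $Q$'s are conditionally independent of the errors involved.

*Proof of Lemma 1.*

*Part (i).* Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) bounds the lag-$h$ autocovariances by $ch^{-a(2+\delta)/(4+\delta)}$, which is summable. The conditional covariance matrix of all the errors thus has bounded spectral norm. This gives the first bound, and the second follows entry by entry.

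*Part (ii).* We use Theorem 4.1 of Shao and Yu (1996). Let a centred sequence be strongly mixing with coefficients $O(h^{-a})$ and have bounded moments of order $p'$. If $2<p<p'$ and $a\ge pp'/(2(p'-p))$, then its sums of length $l$ have $p$th absolute moment $O(l^{p/2})$.

Take $p'=2+\delta/2$. As $p\downarrow2$, the required lower bound on $a$ tends to $1+4/\delta$, so a suitable $p$ exists.

*Part (iii).* Write $\langle E_1,QE_2\rangle=\sum_{i,l}Q_{il}\zeta_{il}$, where $\zeta_{il}$ is the inner product of row $i$ of $E_1$ and row $l$ of $E_2$. Its variance is at most $cT$, by (ii) if $i=l$ and by (i) otherwise. The units are independent and the errors centred, so $\zeta_{il}$ and $\zeta_{i'l'}$ are uncorrelated unless $\{i,l\}=\{i',l'\}$. □

**Lemma 2.** *There is an $[R_e\times K_z]$ matrix $B$, determined by $\mathcal C$ and the data of $I^c$, such that $\Phi_k'\hat F_k=B+O_P(T^{-1/2})$ for $k=1,2$. Its first $R$ rows, $B_F$, satisfy $1/\sigma_R(B_F)=O_P(1/\rho)$.*

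*Proof of Lemma 2.* All averages are over $I^c$. Write $\bar Z=F_e\bar C_e+\bar U$ with $\bar C_e=(\bar C',\bar C_\perp')'$, and put $\hat\Psi=\bar Z'\bar Z/T$.

By Lemma 1(i), $F_e'\bar U=O_P(\sqrt{T/N})$, and the same holds within each block. By Lemma 1(iii), with $Q$ a constant matrix,

$$N\bar U'\bar U/T=\Sigma_u+O_P(T^{-1/2}),\qquad \Sigma_u\equiv N\,\mathrm E_{\mathcal C}[\bar U'\bar U]/T.$$

The eigenvalues of $\Sigma_u$ lie in $[1/c,c]$ w.p.a.1. Since $\|\bar C_e\Psi^{-1/2}\|_{sp}\le1$ and $\|\Psi^{-1/2}\|_{sp}\le\sqrt N$,

$$\Psi^{-1/2}\hat\Psi\Psi^{-1/2}=\Psi^{-1/2}(\bar C_e'\Sigma_e\bar C_e+N^{-1}\Sigma_u)\Psi^{-1/2}+O_P(T^{-1/2}).$$

Hence $\Psi/c\preceq\hat\Psi\preceq c\Psi$ w.p.a.1. In particular, $\bar C_e\hat\Psi^{-1/2}=O_P(1)$ and $\hat\Psi^{-1/2}=O_P(\sqrt N)$.

Put $B=(m/T)\Sigma_e\bar C_e\hat\Psi^{-1/2}$, and let $\bar U_k$ hold the rows of $\bar U$ in block $k$. By Assumption 4.2,

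$$\Phi_k'\hat F_k=(\Phi_k'\Phi_k\bar C_e+T^{-1/2}\Phi_k'\bar U_k)\hat\Psi^{-1/2}=B+O_P(T^{-1/2}).$$

Finally, $B_F=(m/T)\Sigma_F\bar C\hat\Psi^{-1/2}$ and $\bar C\hat\Psi^{-1}\bar C'\succeq\bar C\Psi^{-1}\bar C'/c$ w.p.a.1. The last claim follows from Assumption 4.3. □

**Lemma 3.** *(i) $\|M\|_{sp}\le1$ and $\|M-I_n\|^2=o_P(N)$. (ii) $\|ML_j\|^2=O_P(\kappa d)$ for $j=0,\dots,K$.*

*Proof of Lemma 3.* Let $\mathcal D=(D_{0,3}\Pi^{1/2},\dots,D_{K,3}\Pi^{1/2})$, so that $M=(I_n+\mathcal D\mathcal D'/\kappa)^{-1}$.

*Part (i).* The eigenvalues of $I_n-M$ are $\sigma_l(\mathcal D)^2/(\kappa+\sigma_l(\mathcal D)^2)\in[0,1)$. The common part of $\mathcal D$ has rank at most $(K+1)R_e$. By the Eckart–Young theorem,

$$\|I_n-M\|^2\le\operatorname{tr}(I_n-M)\le(K+1)R_e+\kappa^{-1}\sum_j\|E_{j,3}\Pi^{1/2}\|^2.$$

The matrix $\Pi$ depends only on the data of $I^c$, and $\operatorname{tr}\Pi\le K+2$. By Lemma 1(i), the right side is $O_P(1+N/\kappa)=o_P(N)$.

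*Part (ii).* Since $\sigma/(1+\sigma^2/\kappa)\le\sqrt\kappa$ for all $\sigma\ge0$, we have $\|M\mathcal D\|_{sp}\le\sqrt\kappa$. Thus $\|MD_{j,3}\omega\|\le\sqrt\kappa\|\Pi^{-1/2}\omega\|$, which gives

$$\|MD_{j,3}\omega\|\le\begin{cases}\sqrt{\kappa T}\,\|\omega\|&\text{for all }\omega,\\ \sqrt{\kappa N}\,\|\omega\|&\text{if }P\omega=\omega.\end{cases}\tag{7}$$

In this proof we may assume $\Phi_3'\Phi_3=I$. Indeed, postmultiplying the loading matrices by $(\Phi_3'\Phi_3)^{1/2}$, and $\Phi_3$ by its inverse, affects neither stochastic orders nor balance. Then, by (7) and Lemma 1(i),

$$ML_j=MD_{j,3}\Phi_3-ME_{j,3}\Phi_3=O_P(\sqrt{\kappa T}+\sqrt N).$$

This proves the claim when $d=N+T$.

Now let the halves be balanced. Stack the block-3 outcome and regressor series of $I^c$ as the rows of $D^c=L^c\Phi_3'+E^c$. The loadings of $(y_i,X_i)$ are $\Gamma_i\begin{pmatrix}1&0\\\beta&I_K\end{pmatrix}$, and the second matrix and its inverse are bounded. Balance therefore gives $\|L_jq\|\le O_P(1)\|L^cq\|$, uniformly in $q$.

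Take a singular value decomposition $L^cq_l=\sigma_lw_l$, $l=1,\dots,R_e$, and put $\sigma_*=(NT)^{1/4}\le\sqrt d$. If $\sigma_l<\sigma_*$, then $\|ML_jq_l\|=O_P(\sigma_*)$.

If $\sigma_l\ge\sigma_*$, set

$$\omega_l=(D^c)'w_l/\sigma_l=\Phi_3q_l+(E^c)'w_l/\sigma_l.$$

This vector satisfies $P\omega_l=\omega_l$ and is conditionally independent of $E_{j,3}$. By Lemma 1(i),

$$\|\omega_l\|=O_P(1+\sqrt T/\sigma_*),\qquad \Phi_3'\omega_l=q_l+O_P(1/\sigma_*),\qquad \|E_{j,3}\omega_l\|=O_P(\sqrt N)\|\omega_l\|.$$

Insert these bounds and (7) into $ML_j\Phi_3'\omega_l=MD_{j,3}\omega_l-ME_{j,3}\omega_l$. Since $\sqrt{NT}/\sigma_*=\sigma_*$, we obtain

$$\|ML_jq_l\|\le O_P\big(\sqrt\kappa(\sqrt N+\sigma_*)\big)+o_P(1)\|ML_j\|.$$

Summing over the orthonormal basis $q_1,\dots,q_{R_e}$ gives $\|ML_j\|\le O_P(\sqrt{\kappa d})+o_P(1)\|ML_j\|$, which proves the claim. □

Let $\mathcal G$ be generated by $\mathcal C$, the errors of $I^c$, and the block-3 errors of $I$. The matrices $M$, $\hat F$ and $B$ are $\mathcal G$-measurable. The next lemma is the key step.

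**Lemma 4.** *For any $\mathcal G$-measurable matrix $Q$ with $n$ columns:*

*(i) $\|H-I_n\|^2=o_P(N)$;*

*(ii) $\|QH\|+\|HQ'\|=O_P(\sqrt{N/\tau})\|Q\|$;*

*(iii) $\|QHML_\lambda\|=O_P(\sqrt\tau/\rho)\|Q\|$.*

*Proof of Lemma 4.* Write $\hat A_k=A+\xi_k$ and $\xi_k=\Delta_k+\eta_k$. The $j$th column blocks of $A$, $\Delta_k$ and $\eta_k$ are, respectively,

$$ML_jB,\qquad ML_j(\Phi_k'\hat F_k-B),\qquad ME_{j,k}\hat F_k.$$

The matrices $A$ and $\Delta_k$ are $\mathcal G$-measurable. By Lemmas 2 and 3,

$$\|\Delta_k\|^2=O_P(\kappa d/T)=O_P(\tau r)=o_P(\tau).$$

Since $\|\hat F_k\|^2\le K_z$, Lemma 1(i) gives $\|Q\eta_k\|=O_P(1)\|Q\|$. In particular, $\|\eta_k\|=O_P(\sqrt N)$. Conditioning also on block 2 gives $\|\eta_2'\eta_1\|=O_P(\sqrt N)=o_P(\tau)$. Using $\xi_2'\xi_1=\eta_2'\eta_1+\Delta_2'\xi_1+\eta_2'\Delta_1$ and $\tau\le N$, we conclude that

$$\|Q\xi_k\|=o_P(\sqrt\tau)\|Q\|,\qquad \|\xi_k\|=O_P(\sqrt N),\qquad \|\xi_2'\xi_1\|=o_P(\tau).\tag{8}$$

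Let $G=(A'A+\tau I)^{-1/2}$. This matrix is $\mathcal G$-measurable and has fixed dimension. It satisfies $\|AG\|_{sp}\le1$ and $\|G\|_{sp}\le\tau^{-1/2}$. By (8) with $Q=(AG)'$,

$$G(\hat A_2'\hat A_1+\tau I)G=I+(AG)'\xi_1G+G\xi_2'AG+G\xi_2'\xi_1G=I+o_P(1).$$

Thus $(\hat A_2'\hat A_1+\tau I)^{-1}=G\Theta G$ with $\Theta=I+o_P(1)$, whatever the singular values of $A$. Also by (8),

$$\|\hat A_kG\|=O_P(\sqrt{N/\tau}),\qquad\|Q\hat A_kG\|=O_P(1)\|Q\|.\tag{9}$$

*Parts (i) and (ii).* We have $H=I_n-(\hat A_1G)\Theta(\hat A_2G)'$. Hence (9) gives $\|H-I_n\|=O_P(N/\tau)=O_P(\sqrt N/\kappa)$. Using one bound in (9) for each outer factor gives (ii).

*Part (iii).* The definition of $H$ implies $H\hat A_1=\tau\hat A_1G\Theta G$. Therefore

$$HA=H\hat A_1-H\xi_1=-\xi_1+(\hat A_1G)\Theta\big(\tau G+(AG)'\xi_1+G\xi_2'\xi_1\big).$$

The last bracket is $O_P(\sqrt\tau)$ by (8). So (8) and (9) give $\|QHA\|=O_P(\sqrt\tau)\|Q\|$.

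Let $L_{\lambda,F}$ hold the first $R$ columns of $L_\lambda$; the other columns are zero. Combining the column blocks of $A$ with weights $(1,-\beta')$ yields $ML_\lambda B=ML_{\lambda,F}B_F$. By Lemma 2, $B_F$ has a right inverse of norm $O_P(1/\rho)$. The claim follows. □

### 6.3. The Instrumented CCE Estimator

**Lemma 5.** *Fix $j\ge1$, and write $V=E_{j,0}$ and $\dot X=MD_{j,0}$.*

*(i) $\|\dot X-V\|^2+\|H\dot X-V\|^2=o_P(NT)$.*

*(ii) For every nonrandom sequence of diagonal matrices $S$ with diagonal entries $\pm1$,*

$$\langle S\dot X,HM(L_\lambda\Phi_0'+\mathcal E)\rangle=\langle SV,\mathcal E\rangle+o_P(\sqrt{NT}).$$

*Proof of Lemma 5.* The matrices $M$ and $H$ are conditionally independent of $(V,\mathcal E)$, so Lemma 1 applies with them held fixed. We repeatedly use

$$\kappa^2d\sqrt N/\rho^2=NTr=o(NT),\tag{10}$$

together with $d\ge N$, $1\le\kappa\le\sqrt N$ and $\rho\le1$.

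*Part (i).* We have

$$\dot X-V=ML_j\Phi_0'+(M-I_n)V,\qquad H\dot X-V=HML_j\Phi_0'+(HM-I_n)V.$$

By Lemmas 3(ii) and 4(ii), the first terms have squared norms $O_P(\kappa d)$ and $O_P(d\sqrt N)$. Both are $o_P(NT)$ by (10). By Lemmas 1(i), 3(i) and 4(i), the second terms have squared norms $T\,o_P(N)$.

*Part (ii).* Put $Q=(SML_j)'$, which is $\mathcal G$-measurable with $\|Q\|^2=O_P(\kappa d)$. The difference between the two inner products is $a_1+a_2+a_3+a_4$, where

$$
\begin{aligned}
a_1&=\langle Q'\Phi_0',HML_\lambda\Phi_0'\rangle,&a_2&=\langle Q'\Phi_0',HM\mathcal E\rangle,\\
a_3&=\langle SMV,HML_\lambda\Phi_0'\rangle,&a_4&=\langle V,(MSHM-S)\mathcal E\rangle.
\end{aligned}
$$

By Lemma 4(iii),

$$a_1^2=O_P(\|QHML_\lambda\|^2)=O_P(\kappa^2d\sqrt N/\rho^2).$$

By Lemmas 1(i) and 4(ii),

$$a_2^2=O_P(\|QH\|^2)=O_P(d\sqrt N).$$

By Lemma 1(i), and Lemma 4(iii) applied to the identity matrix,

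$$a_3^2=O_P(\|HML_\lambda\|^2)=O_P(\kappa N\sqrt N/\rho^2).$$

All three are $o_P(NT)$ by (10).

The term $a_4$ has conditional mean zero by Assumption 4.1(a), (b) and (d). Moreover,

$$\|MSHM-S\|\le\|H-I_n\|+2\|M-I_n\|=o_P(\sqrt N).$$

Lemma 1(iii) now gives $a_4^2=o_P(NT)$. □

*Proof of Theorem 1.* We return to the original law. Define

$$s_i=\sum_t\dot x_{i,t}(\ddot y_{i,t}-\ddot x_{i,t}'\beta),\qquad J_i=\sum_t\dot x_{i,t}\ddot x_{i,t}'.$$

The omitted periods form at most four intervals, each of length at most $g+3$. They contribute $O_P(Ng)$ to $\sum_{i,t}\|v_{i,t}\|^2$. By Lemma 1(ii), they contribute $O_P(\sqrt{Ng})$ to $\sum_i\zeta_iV_i'\varepsilon_i$ for any nonrandom signs $\zeta_i$. Both contributions are negligible because $g/T\to0$.

Sum Lemma 5 over the eight cells, using the Cauchy–Schwarz inequality with part (i). This gives

$$\sum_i\|J_i-V_i'V_i\|=o_P(NT),\qquad \sum_i\zeta_i(s_i-V_i'\varepsilon_i)=o_P(\sqrt{NT}).\tag{11}$$

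*The expansion.* The first relation in (11) and Lemma 1(iii) give $\hat\Sigma-\Sigma_v=o_P(1)$. Since $\hat\beta-\beta=\hat\Sigma^{-1}(NT)^{-1}\sum_is_i$, the second relation with $\zeta_i=1$ gives (5).

*The variance estimator.* The second relation in (11) holds for every sequence of sign vectors. The probability of exceeding any fixed multiple of $\sqrt{NT}$ therefore tends to zero uniformly in the signs. Hence the relation also holds for iid symmetric signs independent of the data.

For such signs and any real numbers $h_i$, the Paley–Zygmund inequality gives

$$\Pr\Big\{\Big(\sum_i\zeta_ih_i\Big)^2\ge\tfrac12\sum_ih_i^2\Big\}\ge\tfrac1{12}.$$

Applying this to each coordinate, conditionally on the data, yields $\sum_i\|s_i-V_i'\varepsilon_i\|^2=o_P(NT)$.

Next, (11) and $\sum_i\|V_i'V_i\|^2=O_P(NT^2)$ imply $\sum_i\|J_i\|^2=o_P(N^2T^2)$. Since $\hat s_i=s_i-J_i(\hat\beta-\beta)$ and $\hat\beta-\beta=O_P((NT)^{-1/2})$,

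$$\sum_i\|\hat s_i-V_i'\varepsilon_i\|^2=o_P(NT).\tag{12}$$

Given $\mathcal C$, the vectors $T^{-1/2}V_i'\varepsilon_i$ are independent and centred, and they have bounded moments of order $p>2$ by Lemma 1(ii). The weak law of large numbers gives $(NT)^{-1}\sum_iV_i'\varepsilon_i\varepsilon_i'V_i-\Omega=o_P(1)$. With (12), this shows $\hat\Omega-\Omega=o_P(1)$.

*Normality.* The matrix $\mathcal V=\Sigma_v^{-1}\Omega\Sigma_v^{-1}$ is $\mathcal C$-measurable, with eigenvalues in $[1/c,c]$ w.p.a.1. Lyapunov's theorem, applied conditionally on $\mathcal C$, gives

$$\mathcal V^{-1/2}\Sigma_v^{-1}(NT)^{-1/2}\sum_iV_i'\varepsilon_i\xrightarrow{d}\mathcal N(0,I_K).$$

Since $\hat{\mathcal V}-\mathcal V=o_P(1)$, (6) follows. □

### 6.4. Primitive Conditions

*Proof of Corollary 1.* The halves are balanced and $\bar C_\perp=O_P(N^{-1/2})$. If $\mathrm E[C_i]$ has rank $R$, then (3) holds with $\gamma=1$.

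Otherwise we are in case (b), and $\mathrm E[C_i]$ has rank $R_0<R$. After orthogonal changes of basis, it has a nonsingular $[R_0\times R_0]$ upper left block $C_*$ and zeros elsewhere. By the central limit theorem,

$$\bar C\operatorname{diag}(I_{R_0},\sqrt nI_{K_z-R_0})\xrightarrow{d}\begin{pmatrix}C_*&G_{12}\\0&G_{22}\end{pmatrix},$$

where $G_{22}$ is a Gaussian matrix with a density. Since $K_z\ge R$, the limit has full row rank almost surely. Hence (3) holds with $\gamma=N^{-1/2}$.

In both cases $\rho=1$ by (4). Then $r=(\log N)^2(\sqrt N/T+T^{-1/2})\to0$ because $\phi<2$, and $Ng^{-a}\to0$ because $\phi<a$. Theorem 1 applies. □

*Proof of Corollary 2.* Condition on the loadings. The matrices $C_{i,\perp}=(\Lambda_{i,\perp}\beta,\Lambda_{i,\perp})W_i$ are independent and centred, so $\bar C_\perp=O_P(N^{-1/2})$.

Write $\bar C=n^{-1}\Xi W$, where $\Xi$ places the matrices $(\lambda_i+\Lambda_i\beta,\Lambda_i)$, $i\in I$, side by side, and $W$ stacks the $W_i$. By hypothesis, $1/\sigma_R(\Xi)=O_P(N^{-\psi/2})$. The matrix $\Xi_0=(\Xi\Xi')^{-1/2}\Xi$ has orthonormal rows.

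We use Theorem 1.1 of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities bounded by $b$, its orthogonal projection on any $R$-dimensional subspace has density bounded by $(cb)^R$, for an absolute constant $c$.

The columns of $\Xi_0W$ are therefore independent, with uniformly bounded densities and second moments. Since $K_z\ge R$, the rank-deficient matrices form a closed null set, so $1/\sigma_R(\Xi_0W)=O_P(1)$. Thus (3) holds with $\gamma=N^{\psi/2-1}$. As $d\asymp N$,

$$r=O\big((\log N)^2N^{-1/2}\max\{1,N^{1-\psi}\}\big)\to0,$$

and Theorem 1 applies. □

### 6.5. The Sharp Rank Condition

*Proof of Theorem 2.*

*Part (a).* With $\rho$ as in (4), we have $\rho^2\sqrt T\to\infty$. Take $\kappa=\min\{\sqrt N,(\rho^2\sqrt T)^{1/4}\}$ and $g=\lfloor T/\log T\rfloor$. Since $N=O(T)$ and $a>1$, we have $Ng^{-a}\to0$ and $d=O(\sqrt{NT})$. Hence $r=O(\kappa^2/(\rho^2\sqrt T))\to0$, and Theorem 1 applies.

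*Part (b).* We construct a null array on which any test with the oracle's power must over-reject.

*(i) Three arrays.* Fix $\theta\in(0,1/12]$ such that $2\theta\sqrt{N/T}\le1/2$ along the whole sequence. Put

$$\mu=\max\{\gamma,N^{-1/2}T^{-1/4}\},\qquad s=\theta^{1/2}(NT)^{-1/4}.$$

Let $\zeta_i$ be iid symmetric signs, independent of the factors and errors. Define three laws of the observed data:

| Law | $\beta$ | $\lambda_i$ | $\Lambda_i=C_i$ |
|---|---|---|---|
| $\mathbb P_0$ | $0$ | $0$ | $\mu$ |
| $\mathbb P_1$ | $(NT)^{-1/2}$ | $0$ | $\mu$ |
| $\mathbb Q$ | $0$ | $s\zeta_i$ | $\mu+s\zeta_i$ |

The first two arrays clearly belong to $\mathcal P(\gamma)$. Under $\mathbb Q$, each half has $\bar C=\mu(1+O_P(N^{-1/4}))$, and every $\lambda_i^2+\Lambda_i^2$ lies between fixed positive multiples of $\mu^2+s^2$. So this array satisfies (3), has balanced halves, and also belongs to $\mathcal P(\gamma)$.

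From now on we work along a subsequence on which $\nu\equiv N\mu^2=O(T^{-1/2})$.

*(ii) Contiguity.* Let $\mathbb P_*$ be the law under which all $x_{i,t}$ and $y_{i,t}$ are independent standard normal. After an orthogonal transformation of the units, $\mathbb P_0$ differs from $\mathbb P_*$ only in that the $T$ variables $N^{-1/2}\sum_ix_{i,t}$ have variance $1+\nu$. Hence

$$\mathrm E_{\mathbb P_0}\Big(\frac{d\mathbb P_*}{d\mathbb P_0}\Big)^2=\Big(1+\frac{\nu^2}{1+2\nu}\Big)^{T/2}\le e^{T\nu^2/2}=O(1).\tag{13}$$

Under $\mathbb Q$, given $\zeta$, the periods are iid $\mathcal N(0,I_{2N}+b_\zeta b_\zeta')$, where $b_\zeta$ stacks all $\Lambda_i$ and $\lambda_i$. The one-period likelihood ratio with respect to $\mathbb P_*$, at the point $w$, is $\mathrm E_f\exp(fb_\zeta'w-f^2\|b_\zeta\|^2/2)$ with $f$ standard normal.

Let $(\tilde f,\tilde\zeta)$ be an independent copy of $(f,\zeta)$ and put $\chi=b_\zeta'b_{\tilde\zeta}$. Given the signs, the product of the two one-period ratios has $\mathbb P_*$-mean $\mathrm E_{f,\tilde f}\,e^{f\tilde f\chi}$. This equals $(1-\chi^2)^{-1/2}$ when $|\chi|<1$. Here

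$$\chi=\nu+\mu s\sqrt N(S_1+S_2)+2s^2\sqrt N\,S_3,$$

where $S_1,S_2,S_3$ are $N^{-1/2}$ times the sums of $\zeta_i$, $\tilde\zeta_i$ and $\zeta_i\tilde\zeta_i$.

For all values of the signs, $|\chi|\le\nu+2\mu sN+2s^2N\le1/2+o(1)$. So eventually $\chi^2\le1/2$ and $(1-\chi^2)^{-T/2}\le e^{T\chi^2}$. Also, $T\mu^2s^2N=O(N^{-1/2})$ and $Ts^4N=\theta^2$. Therefore

$$T\chi^2\le O(1)+o(1)(S_1^2+S_2^2)+16\theta^2S_3^2.$$

Each $S_l$ is a normalized sum of iid signs, so $\mathrm Ee^{hS_l^2}\le(1-2h)^{-1/2}$ for $0\le h<1/2$. Since $48\theta^2\le1/3$, Hölder's inequality with three factors gives

$$\mathrm E_{\mathbb P_*}\Big(\frac{d\mathbb Q}{d\mathbb P_*}\Big)^2=\mathrm E(1-\chi^2)^{-T/2}=O(1).\tag{14}$$

By (13), (14) and the Cauchy–Schwarz inequality, events with vanishing $\mathbb P_0$-probability have vanishing $\mathbb Q$-probability.

*(iii) The optimal test.* The likelihood ratio $\ell=d\mathbb P_1/d\mathbb P_0$ satisfies

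$$\log\ell=\frac1{\sqrt{NT}}\sum_{i,t}x_{i,t}y_{i,t}-\frac1{2NT}\sum_{i,t}x_{i,t}^2.$$

Since $\mu,s\to0$, we have $(NT)^{-1}\sum_{i,t} x_{i,t}^2\xrightarrow{p}1$ under all three laws. Thus $\log\ell+1/2$ converges in distribution to $\mathcal N(0,1)$ under $\mathbb P_0$ and to $\mathcal N(1,1)$ under $\mathbb P_1$.

Under $\mathbb Q$, the product of the common components contributes

$$(NT)^{-1/2}\Big(Ns^2+\mu s\sum_i\zeta_i\Big)\sum_tf_t^2=\theta+o_P(1)$$

to the first sum. The products of a common and an idiosyncratic component contribute centred terms with variance $O(\mu^2+s^2)$. So the limit under $\mathbb Q$ is $\mathcal N(\theta,1)$.

Put $k=e^{z-1/2}$ and $\varphi^*=1\{\ell>k\}$. Suppose a test $\varphi$ has both properties in the theorem. Then

$$\mathrm E_{\mathbb P_0}\big[|\varphi^*-\varphi|\,|\ell-k|\big]=\mathrm E_{\mathbb P_1}[\varphi^*-\varphi]-k\,\mathrm E_{\mathbb P_0}[\varphi^*-\varphi]\le o(1).$$

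Because $\ell$ has a continuous limit law, $\varphi-\varphi^*\to0$ in $\mathbb P_0$-probability. By (ii), the same holds in $\mathbb Q$-probability. Therefore

$$\mathrm E_{\mathbb Q}[\varphi]\to\Pr(\mathcal N(\theta,1)>z)>\alpha.$$

This contradicts the level of $\varphi$, since $\beta=0$ under $\mathbb Q$.

Finally, an estimator $\tilde\beta$ with the oracle limit on all three arrays would yield such a test on them, namely $1\{\sqrt{NT}\tilde\beta>z\}$. Hence no such estimator exists. □
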